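# Optimal extrapolation in the sample size for the Moore–Penrose inverse of a large dimensional sample covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf S_m$ be the sample covariance matrix of $m$ independent centered $p$-dimensional vectors with covariance matrix $\boldsymbol\Sigma$. We study how well spectral characteristics of its Moore–Penrose inverse $\mathbf S_m^+$ can be predicted from only $n$ observations.

Suppose first that $p/n\to c>1$ and $p/m\to\lambda\ne1$, and that the eigenvalues of $\boldsymbol\Sigma$ lie in a known interval $[a,b]\subset(0,\infty)$ and have a limiting distribution $H$. The centering term of every nonconstant polynomial linear spectral statistic of $\mathbf S_m^+$ can then be estimated with error $n^{-\gamma+o(1)}$, where $\gamma$ is an explicit harmonic measure. This holds in the independent components model with four moments, and for normal data the exponent cannot be improved for any $H$. The case $m=\infty$ gives the optimal exponent for $p^{-1}\operatorname{tr}\boldsymbol\Sigma^{-1}$ when $p>n$.

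We then consider normal data of arbitrary dimension with $\operatorname{tr}\boldsymbol\Sigma\le1$. For $m\ge2n$, the minimax error in estimating $E\operatorname{tr}\boldsymbol\Sigma(\mathbf I-\mathbf S_m\mathbf S_m^+)$ is of exact order $\min\{1,m/(n\log^2n)\}$.

AMS subject classifications: 60B20, 62C20, 62H12, 30C85

*Keywords*: harmonic measure, large-dimensional asymptotics, minimax rate, Moore–Penrose inverse, precision matrix.

## 1 Introduction

When there are more variables than observations, the sample covariance matrix $\mathbf S_n$ is singular and its Moore–Penrose inverse $\mathbf S_n^+$ is a common substitute for the precision matrix. Bodnar, Dette and Parolya (2016) found the limiting spectral distribution of $\mathbf S_n^+$ and proved a central limit theorem (CLT) for its linear spectral statistics (LSS). They also showed that centering the data, which uses up a single observation, shifts the mean in this CLT. Weighted trace moments of $\mathbf S_n^+$ were later obtained by Bodnar and Parolya (2024).

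These results show that the spectrum of $\mathbf S_n^+$ depends strongly on the sample size. It is therefore natural to ask what $n$ observations reveal about $\mathbf S_m^+$ for $m>n$. For finite $m$ this is the problem of deciding from a pilot study what more data would achieve. For $m=\infty$ it is the problem of estimating spectral statistics of the precision matrix itself, such as the traces needed for shrinkage estimation [see Bodnar, Gupta and Parolya (2016)]. The analogous question for categorical data goes back to Good and Toulmin (1956). There the number of new species can be predicted up to $m$ of order $n\log n$ [Orlitsky, Suresh and Wu (2016); see also Polyanskiy and Wu (2019)].

For covariance matrices, consistent estimators of the population spectrum were given by El Karoui (2008) and Ledoit and Wolf (2015). Mestre (2008) and Arizmendi, Tarrago and Vargas (2020) invert the Marchenko–Pastur equation on the part of the complex plane where this can be done directly. Kong and Valiant (2017, 2018) combine unbiased estimators of spectral moments with polynomial approximation. Ameli et al. (2025) give an algorithm that extrapolates the spectrum of a submatrix. The preprint arXiv:2612.50236 quantifies the instability of extrapolating a ridge bias curve that is known up to a given uniform error. To our knowledge, the optimal rate of extrapolation from the data themselves has not been determined.

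The present paper determines it in two settings. In the proportional regime with a bounded spectrum we find the optimal exponent for polynomial LSS, for every limiting population spectrum. The rate remains $n^{-1+o(1)}$ up to a critical sample size, which is $\sqrt{np}$ for $\boldsymbol\Sigma=\mathbf I$. Beyond that size the exponent is a harmonic measure strictly between $0$ and $1$. If only the trace of $\boldsymbol\Sigma$ is bounded, the variance outside the range of $\mathbf S_m^+$ can be predicted uniformly consistently exactly when $m=o(n\log^2n)$. This second result and all lower bounds concern normal data.

The main new tool is a total variation bound for Gram matrices around a general population spectrum. It comes from the observation that the gradient of the power of any rotation invariant test, viewed as a function on the eigenvalues, has an almost analytic extension to an explicit domain.

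Section 2 describes what a sample does and does not reveal about the population spectrum. Section 3 has two parts, one for each setting. Some technical arguments are deferred to Section 4.

## 2 Preliminaries and the information in a sample

The following notation and assumptions are used below.

- $F^{\mathbf A}$ is the empirical distribution of the eigenvalues of $\mathbf A$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $d_{TV}$ is the total variation distance. The letter $C$ denotes positive constants that may change from line to line.

- **(A1)** The observations are $\mathbf y_i=\boldsymbol\Sigma^{1/2}\mathbf x_i$. All entries of the vectors $\mathbf x_i\in\mathbb R^p$ are independent copies of a real variable $X$ with mean $0$, variance $1$ and finite fourth moment. We put $\beta=|EX^4-3|/2$, and call the data *normal* if $X$ is normal.

- We write $\mathbf Y_n=(\mathbf y_1,\dots,\mathbf y_n)$ and $\mathbf S_m=m^{-1}\mathbf Y_m\mathbf Y_m'$. The version centered by the sample mean is $\tilde{\mathbf S}_m$. An estimator is a measurable function of $\mathbf Y_n$.

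- **(A2)** We have $p/n\to c\in(1,\infty)$. The eigenvalues of $\boldsymbol\Sigma=\boldsymbol\Sigma_n$ lie in a known interval $\mathcal I=[a,b]$ with $0<a<b$, and $H_n=F^{\boldsymbol\Sigma_n}$ converges weakly to $H$.

- For a probability measure $\mu$ let $G_\mu(w)=\int(w-x)^{-1}d\mu(x)$. Define
$$\Psi(w)=c\int\frac{x^2}{|x-w|^2}\,dH(x),\qquad D=\{w\in\mathbb C:\Psi(w)>1\}.\tag{2.1}$$
The set $D$ is bounded and open. If it contains $w$, it contains the segment from $w$ to $\bar w$.

- For $w\notin\mathcal I$, let $\gamma(w)$ be the probability that planar Brownian motion started at $w$ reaches the complement of $D$ before it hits $\mathcal I$. In particular, $\gamma(w)=1$ for $w\notin D$.

- Let $(n)_k=n(n-1)\cdots(n-k+1)$. As in Kong and Valiant (2017), we use the unbiased estimators
$$U_k=\frac1{(n)_k}\sum_{i_1,\dots,i_k\ \rm distinct}\operatorname{tr}(\mathbf y_{i_1}\mathbf y_{i_1}'\cdots\mathbf y_{i_k}\mathbf y_{i_k}'),\qquad U_0=p,$$
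of $\operatorname{tr}\boldsymbol\Sigma^k$. For a polynomial $P(x)=\sum c_kx^k$ we put $U(P)=\sum c_kU_k$.

**Remark 1.** Suppose the data are normal and $\boldsymbol\Sigma=\mathbf O\boldsymbol\Lambda\mathbf O'$ with $\mathbf O$ Haar distributed. Then the conditional law of $\mathbf Y_n$ given the Gram matrix $\mathbf Y_n'\mathbf Y_n$ does not depend on $\boldsymbol\Lambda$. To bound the error of *all* estimators of a spectral functional from below, it therefore suffices to compare laws of Gram matrices.

Both theorems of this section rest on the following estimate, which is proved in Section 4.1.

**Lemma 2.1.** *Let $\mathbf x_1,\dots,\mathbf x_j$ be as in (A1), of any dimension, and put $\mathbf Z_i=\mathbf x_i\mathbf x_i'-\mathbf I$. For every complex symmetric matrix $\mathbf B$,*
$$E\Big|\sum_{\pi\in\mathfrak S_j}\operatorname{tr}(\mathbf B\mathbf Z_{\pi(1)}\cdots\mathbf B\mathbf Z_{\pi(j)})\Big|^2\le 2j(1+\beta)\,j!\,\big(\|\mathbf B\|_F^2+2j(1+\beta)\|\mathbf B\|^2\big)^j .$$

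Put $\mathbf B(w)=\boldsymbol\Sigma(w\mathbf I-\boldsymbol\Sigma)^{-1}$. Under (A2) we have $\|\mathbf B(w)\|_F^2/n\to\Psi(w)$ for $w\notin\mathcal I$. The first theorem thus applies to contours outside $D$.

**Theorem 2.1.** *Assume (A1) and let $1\le k<n$. Let $\Gamma$ be a finite union of closed curves, of total length $|\Gamma|$, that winds once around each eigenvalue of $\boldsymbol\Sigma$. Suppose that*
$$\|\mathbf B(w)\|_F^2+2k(1+\beta)\|\mathbf B(w)\|^2\le(n-k)(1+1/k),\qquad w\in\Gamma.\tag{2.2}$$
*Then there is a random variable $\Xi$ with $E\,\Xi^2\le(1+\beta)k|\Gamma|^2$ such that*
$$|U(P)-\operatorname{tr}P(\boldsymbol\Sigma)|\le\Xi\,\sup_\Gamma|P'|$$
*simultaneously for all polynomials $P$ of degree at most $k$.*

**Proof.** Define
$$V_j(w)=\frac1{(n)_j}\sum_{i_1,\dots,i_j\ \rm distinct}\operatorname{tr}\big(\mathbf B(w)\mathbf Z_{i_1}\cdots\mathbf B(w)\mathbf Z_{i_j}\big).$$
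We claim that
$$U(P)-\operatorname{tr}P(\boldsymbol\Sigma)=\frac1{2\pi i}\oint_\Gamma P'(w)\sum_{j=1}^k\frac{V_j(w)}j\,dw.\tag{2.3}$$
It suffices to take $P(x)=x^l$ with $l\le k$. Substitute $\mathbf y_i\mathbf y_i'=\boldsymbol\Sigma+\mathbf E_i$ in $U_l$, where $\mathbf E_i=\boldsymbol\Sigma^{1/2}\mathbf Z_i\boldsymbol\Sigma^{1/2}$. By cyclicity of the trace, the terms with exactly $j\ge1$ factors $\mathbf E$ add up to
$$\frac lj\sum_{l_1+\dots+l_j=l-j}\frac1{(n)_j}\sum_{i_1,\dots,i_j\ \rm distinct}\operatorname{tr}(\boldsymbol\Sigma^{l_1}\mathbf E_{i_1}\cdots\boldsymbol\Sigma^{l_j}\mathbf E_{i_j}).$$
Expanding the resolvents at infinity shows that this is the $j$th term of (2.3).

In $V_j$, the contributions of different sets $\{i_1,\dots,i_j\}$ are orthogonal. Hence Lemma 2.1 and (2.2) give $E|V_j(w)|^2\le2e(1+\beta)j$ on $\Gamma$. Take
$$\Xi=\frac1{2\pi}\oint_\Gamma\sum_{j\le k}\frac{|V_j(w)|}{j}\,|dw|.$$
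The moment bound follows from Minkowski's inequality and $\sum_{j\le k}j^{-1/2}\le2\sqrt k$. $\Box$

The second theorem is a converse for contours inside $D$. For normal data, let $Q_\sigma$ be the law of $\mathbf Y_n'\mathbf Y_n$ when $\boldsymbol\Sigma$ has eigenvalues $\sigma=(\sigma_1,\dots,\sigma_p)$.

**Theorem 2.2.** *Let $\Omega\subset\mathbb C$ be a bounded domain with smooth boundary, let $\varepsilon\in(0,1)$, and let $p\le n/\varepsilon$. Let $\sigma(s)\in\mathcal I^p$, $0\le s\le1$, be a continuously differentiable path with $\dot\sigma_i=0$ whenever $\sigma_i\notin\Omega$. Suppose that along the path*
$$\sum_{i=1}^p\frac{\sigma_i^2}{|w-\sigma_i|^2+\varepsilon^2}\ge(1+\varepsilon)n,\qquad w\in\overline\Omega.\tag{2.4}$$
*Then there is $C=C(\Omega,\varepsilon,\mathcal I)$ such that for $n\ge C$,*
$$d_{TV}(Q_{\sigma(0)},Q_{\sigma(1)})\le C\int_0^1\Big(\sup_{w\in\partial\Omega}\Big|\sum_i\frac{\dot\sigma_i}{w-\sigma_i}\Big|+e^{-n/C}\sum_i|\dot\sigma_i|\Big)ds .$$

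**Proof.** Let $T$ be the indicator of an event determined by $\mathbf Y_n'\mathbf Y_n$. Then $E_{\boldsymbol\Sigma}T$ is a smooth function of $\boldsymbol\Sigma$ that depends only on its eigenvalues. Fix $\boldsymbol\Sigma=\operatorname{diag}(\sigma)$ on the path and put $\phi_i=\partial E_{\boldsymbol\Sigma}T/\partial\sigma_i$. It suffices to bound $|\sum_i\dot\sigma_i\phi_i|$ by $C$ times the integrand. By continuity, after halving $\varepsilon$, we may assume that the $\sigma_i$ are distinct.

*Step 1: divided differences of the gradient.* For $A\subset\{1,\dots,p\}$ put
$$\sigma_A=\prod_{i\in A}\sigma_i,\qquad\chi_A(w)=\prod_{i\in A}(w-\sigma_i),\qquad\phi[A]=\sum_{i\in A}\frac{\phi_i}{\chi_A'(\sigma_i)} .$$
We prove the following inequality of the type of Bhattacharyya (1946):
$$\sum_{|A|=j}\sigma_A^2\,\phi[A]^2\le\frac{j\,(n+2j)^j}{j!}.\tag{2.5}$$
Order $A$ as $i_1,\dots,i_j$, put $i_{j+1}=i_1$, and consider
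$$\boldsymbol\Sigma(t)=\boldsymbol\Sigma+\sum_{l=1}^jt_l\,(\mathbf e_{i_l}\mathbf e_{i_{l+1}}'+\mathbf e_{i_{l+1}}\mathbf e_{i_l}').$$
Modulo multiples of $t_1^2,\dots,t_j^2$, the characteristic polynomial of the block indexed by $A$ is $\chi_A(w)-2t_1\cdots t_j$. In the same sense its roots are $\sigma_i+2t_1\cdots t_j/\chi_A'(\sigma_i)$. Therefore
$$\partial_{t_1}\cdots\partial_{t_j}E_{\boldsymbol\Sigma(t)}T\,\big|_{t=0}=2\phi[A].$$

We compute this derivative a second time from the density of $\mathbf Y_n=(Y_{ir})$. By the heat equation, $\partial_{t_l}$ acts on the density as $\sum_{r\le n}\partial^2/\partial Y_{i_lr}\partial Y_{i_{l+1}r}$. At $t=0$ the rows of $\mathbf Y_n$ are $\sqrt{\sigma_i}\,\mathbf g_i'$, with independent standard normal $\mathbf g_i\in\mathbb R^n$. Writing now $\mathbf Z_i=\mathbf g_i\mathbf g_i'-\mathbf I_n$, we obtain
$$E\big[T\operatorname{tr}(\mathbf Z_{i_1}\cdots\mathbf Z_{i_j})\big]=2\sigma_A\phi[A].$$
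Let $W_A$ be the sum of these traces over the $j!$ orderings of $A$. The variables $W_A$ are orthogonal. Lemma 2.1 with $\mathbf B=\mathbf I_n$ gives $EW_A^2\le2j\,j!\,(n+2j)^j$. Since $E[TW_A]=2\,j!\,\sigma_A\phi[A]$, Bessel's inequality yields (2.5).

*Step 2: interpolation at random nodes.* For $w\in\overline\Omega$, let $\omega_i(w)$ be the $i$th summand in (2.4), and put $\mu_w(i)=\omega_i(w)/\sum_l\omega_l(w)$. Then
$$\frac1{Cn}\le\mu_w(i)\le\frac Cn,\qquad|\bar\partial\log\mu_w(i)|\le C.\tag{2.6}$$
Draw $\xi_1,\xi_2,\dots$ independently from $\mu_w$, and let $i_1,i_2,\dots$ be the distinct values in order of first appearance. Put $J=\lfloor\eta n\rfloor$ with a small constant $\eta>0$.

Since $\omega_i\le b^2/\varepsilon^2$, removing at most $2J$ indices leaves a total weight of at least $(1+\varepsilon/2)n$. For $j\le2J$, a given tuple $(i_1,\dots,i_j)$ therefore has probability at most
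$$\big((1+\varepsilon/2)n\big)^{-j}\prod_{l\le j}\omega_{i_l}.$$
Consider the terms of Newton's interpolation formula,
$$N_j=\phi[\{i_1,\dots,i_j\}]\prod_{l<j}(w-\sigma_{i_l}).$$
Using $\omega_i|w-\sigma_i|^2\le\sigma_i^2$, $\omega_i\le\sigma_i^2/\varepsilon^2$ and (2.5), we get for small $\eta$
$$E|N_j|^2\le\frac j{\varepsilon^2}\Big(\frac{1+4\eta}{1+\varepsilon/2}\Big)^j\le Ce^{-j/C},\qquad j\le2J.\tag{2.7}$$

Let $L$ be the value at $w$ of the Lagrange polynomial through the points $(\sigma_i,\phi_i)$ with $i\in\{\xi_1,\dots,\xi_J\}$. Define $L_1$ in the same way from $\xi_{J+1},\dots,\xi_{2J}$, and $L_2$ from $\xi_1,\dots,\xi_{2J}$. If $\nu$ is the number of distinct values among $\xi_1,\dots,\xi_J$, then
$$L=\sum_{j\le\nu}N_j,\qquad|L-L_2|\le\sum_{\nu<j\le2J}|N_j|.$$
By (2.6), $\Pr(\nu<J/2)\le2^J(C\eta)^{J/2}\le2^{-J}$ for small $\eta$. Thus (2.7) and the Cauchy–Schwarz inequality give $E|L|\le C$ and $E|L-L_2|\le Ce^{-n/C}$. By symmetry, the last bound also holds for $L_1-L_2$. Since $L_1$ is an independent copy of $L$, the function $\Phi(w)=EL$ satisfies
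$$|\Phi(w)|\le C,\qquad E|L-\Phi(w)|\le Ce^{-n/C}.\tag{2.8}$$

*Step 3: $\Phi$ is an almost analytic extension of the gradient.* For fixed nodes $L$ is a polynomial in $w$, so $\bar\partial$ acts only on the probabilities. By (2.6) and (2.8),
$$|\bar\partial\Phi(w)|=\Big|E\Big[(L-\Phi(w))\sum_{l\le J}\bar\partial\log\mu_w(\xi_l)\Big]\Big|\le Ce^{-n/C}.$$
If $w=\sigma_i\in\Omega$, then $L=\phi_i$ on the event $\xi_1=i$, which has probability at least $1/(Cn)$. Hence (2.8) gives $|\Phi(\sigma_i)-\phi_i|\le Ce^{-n/C}$. The Cauchy–Pompeiu formula now yields
$$\phi_i=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\Phi(w)}{w-\sigma_i}\,dw+O(e^{-n/C}),\qquad\sigma_i\in\Omega.$$
Multiply by $\dot\sigma_i$, sum over $i$, and use $|\Phi|\le C$. $\Box$

For $H=\delta_1$ the set $D$ is the disc $|w-1|<\sqrt c$. Its rightmost point is the threshold below which a single spike cannot be detected consistently [Onatski, Moreira and Hallin (2013)].

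## 3 Extrapolation to larger sample sizes

### 3.1 Linear spectral statistics of $\mathbf S_m^+$

Let $m=m_n\in\mathbb N\cup\{\infty\}$ and assume that
$$\lambda_n=p/m\to\lambda\in[0,\infty)\setminus\{1\}.\tag{3.1}$$
Let $g$ be a nonconstant real polynomial. Without loss of generality, $g(0)=0$. Write $F_{\lambda,\mu}$ for the Marchenko–Pastur law with ratio $\lambda$ and population distribution $\mu$, where $F_{0,\mu}=\mu$. Put
$$\theta_n(\mu)=\int_{(0,\infty)}g(1/x)\,dF_{\lambda_n,\mu}(x).$$
Then $\theta_n(H_n)$ is the centering term in the CLT for $p^{-1}\operatorname{tr}g(\mathbf S_m^+)$. For $m=\infty$ it equals $p^{-1}\operatorname{tr}g(\boldsymbol\Sigma^{-1})$.

If $\lambda<1$, put $\kappa=0$. If $\lambda>1$, let $\kappa>0$ be the solution of
$$\lambda\int\frac x{x+\kappa}\,dH(x)=1 .$$

**Theorem 3.1.** *Assume (A1), (A2) and (3.1), and put $\gamma=\gamma(-\kappa)$.*

*(i) There is an estimator $\hat H_n$, depending only on $\mathbf Y_n$ and $\mathcal I$, such that for every $\delta>0$,*
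$$\Pr\big(|\theta_n(\hat H_n)-\theta_n(H_n)|>n^{-\gamma+\delta}\big)\to0 .$$

*(ii) Let the data be normal. For every $\delta>0$ and every sequence of estimators $\hat\theta_n$, there is a sequence $\boldsymbol\Sigma_n$ satisfying (A2), with the same dimensions and the same $H$, such that*
$$\liminf_{n\to\infty}\Pr\big(|\hat\theta_n-\theta_n(H_n)|>n^{-\gamma-\delta}\big)\ge\tfrac12 .$$

*(iii) We have $\gamma=1$ if*
$$c\int\frac{x^2}{(x+\kappa)^2}\,dH(x)\le1,\tag{3.2}$$
*and $0<\gamma<1$ otherwise.*

We discuss some consequences before giving the proof. A single estimator attains the exponent for all $H$, $m$ and $g$. Condition (3.2) says, asymptotically, that $\operatorname{tr}\boldsymbol\Sigma^2(\boldsymbol\Sigma+\kappa\mathbf I)^{-2}\le n$. The left side is the effective dimension that governs minimum norm interpolation with $m$ observations [see Cheng and Montanari (2024)]. Extrapolation costs nothing in the exponent as long as this dimension does not exceed the number of observations at hand.

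For $H=\delta_1$, condition (3.2) reads $\lambda\ge\sqrt c$, that is, $m\le(1+o(1))\sqrt{np}$. If instead $\lambda<\sqrt c$ and $\mathcal I=[1-\varepsilon,1+\varepsilon]$, comparison with the Green function of $\mathcal I$ gives
$$\gamma=\frac{\log(2\max\{\lambda,1\}/\varepsilon)}{\log(2\sqrt c/\varepsilon)}+O(\varepsilon^2),\qquad\varepsilon\to0 .$$

**Corollary 3.1.** *Assume (A2) and let the data be normal.*

*(a) The optimal exponent for estimating $p^{-1}\operatorname{tr}\boldsymbol\Sigma^{-1}$, in the sense of Theorem 3.1, is $\gamma(0)$. It lies strictly between $0$ and $1$.*

*(b) Let $\lambda>0$ in (3.1). Then (i) remains true if $\theta_n(H_n)$ is replaced by $p^{-1}\operatorname{tr}g(\mathbf S_m^+)$ or by $p^{-1}\operatorname{tr}g(\tilde{\mathbf S}_m^+)$. If $\gamma<1$, so does (ii).*

*(c) The exponent is unchanged if the mean of the observations is unknown.*

**Proof.** For (a), take $m=\infty$ and note that $\Psi(0)=c>1$. For (b), the variable $\operatorname{tr}g(\mathbf S_m^+)-p\,\theta_n(H_n)$ is bounded in probability. This follows from Theorem 3.1 of Bodnar, Dette and Parolya (2016) if $\lambda>1$, and from Theorem 1.1 of Bai and Silverstein (2004) if $\lambda<1$. The same holds for $\tilde{\mathbf S}_m$, because $m\tilde{\mathbf S}_m$ is distributed as $(m-1)\mathbf S_{m-1}$. For (c), apply the estimator to $n-1$ orthonormal contrasts of the observations. $\Box$

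**Proof of Theorem 3.1.** Put $w_0=-\kappa$ and
$$z(w)=w\big(1-\lambda_n+\lambda_nwG_\mu(w)\big).$$
Fix a small $r_0>0$. Section 4.2 shows the following for large $n$ and for measures $\mu$ on $\mathcal I$ that are weakly close to $H$. The function $z$ has exactly one zero in the disc $|w-w_0|\le r_0$. This zero is real and simple, and
$$\theta_n(\mu)=-\frac1{2\pi i}\oint_{|w-w_0|=r_0}g\Big(\frac1{z(w)}\Big)\frac{wG_\mu(w)}{z(w)}\,z'(w)\,dw.\tag{3.3}$$
Along a differentiable path $\mu_s$ of such measures,
$$\frac d{ds}\theta_n(\mu_s)=-\frac1{2\pi i}\oint_{|w-w_0|=r_0}g\Big(\frac1{z(w)}\Big)\,\partial_sG_{\mu_s}(w)\,dw.\tag{3.4}$$

*Proof of (i).* Let $k=\lceil\log^2n\rceil$. Let $\mathcal M_n$ be the finite set of empirical distributions of $p$ points from the grid $\{a+(b-a)l/p:0\le l\le p\}$. For $\mu\in\mathcal M_n$ put
$$\mathcal F_n(\mu)=\mathcal I\cup\Big\{w:\ \frac pn\int\frac{x^2\,d\mu(x)}{|x-w|^2}\ge1\Big\},$$
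and let $\mathcal K_n(\mu)$ be its closed $(1/\log n)$-neighborhood. These sets are uniformly bounded. Call $\mu$ *compatible* if
$$\Big|U(P)-p\int P\,d\mu\Big|\le\log^3n\,\sup_{\mathcal K_n(\mu)}|P'|$$
for all polynomials $P$ of degree at most $k$. Let $\hat H_n$ be the first compatible element in a fixed enumeration of $\mathcal M_n$, or the first element if none is compatible.

Let $\mu_n\in\mathcal M_n$ be obtained by rounding the true eigenvalues to the grid. Rounding changes $\operatorname{tr}P(\boldsymbol\Sigma)$ by at most $(b-a)\sup_{\mathcal I}|P'|$. Take a square grid in $\mathbb C$ of mesh $1/(4\log n)$. Let $\Gamma$ be the boundary of the union of all squares within one mesh of $\mathcal F_n(\mu_n)$. Then $\Gamma\subset\mathcal K_n(\mu_n)$ and $|\Gamma|=O(\log n)$. On $\Gamma$ we have $\|\mathbf B\|=O(\log n)$ and $\|\mathbf B\|_F^2\le n+O(\log^3n)$.

Thus (2.2) holds for large $n$, and $\Xi=O_P(\log^2n)$. With probability tending to one, $\mu_n$ is therefore compatible. On that event,
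$$\Big|\int P\,d(\hat H_n-H_n)\Big|\le\frac{C\log^3n}n\sup_{\mathcal K_n(\hat H_n)\cup\mathcal K_n(\mu_n)}|P'|,\qquad\deg P\le k.\tag{3.5}$$
The rest of the argument is deterministic and uses only (3.5).

Let $\mathcal F=\mathcal I\cup\{\Psi\ge1\}$, and let $\mathcal F^\eta$ be its closed $\eta$-neighborhood. Taking monomials in (3.5) shows that $\hat H_n\to H$ weakly. For fixed $\eta>0$ and large $n$, both sets in the supremum are consequently contained in $\mathcal F^\eta$.

The compact set $\mathcal F^{2\eta}$ contains the segment between each of its points and the conjugate point, so its complement is connected. We use the Bernstein–Walsh theorem [Ransford (1995), Section 6.3]. It states that functions analytic and uniformly bounded on a fixed neighborhood of such a set can be approximated on the set, by polynomials of degree $k$, with error $Ce^{-k/C}$. Apply it to $x\mapsto1/(w-x)$ with $\operatorname{dist}(w,\mathcal F)\ge3\eta$. The approximating polynomials have bounded derivatives on $\mathcal F^\eta$. By (3.5), the function $\Delta=G_{\hat H_n}-G_{H_n}$ satisfies
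$$|\Delta(w)|\le\frac{C\log^3n}{n}\quad\text{if }\operatorname{dist}(w,\mathcal F)\ge3\eta.\tag{3.6}$$
In addition, $|\Delta(w)|\le2/\eta$ whenever $\operatorname{dist}(w,\mathcal I)\ge\eta$.

Let $\gamma_\eta(w)$ be the probability that Brownian motion from $w$ reaches the region in (3.6) before it comes within $\eta$ of $\mathcal I$. Since $\log|\Delta|$ is subharmonic off $\mathcal I$,
$$|\Delta(w)|\le C\,(\log^3n/n)^{\gamma_\eta(w)},\qquad\operatorname{dist}(w,\mathcal I)>\eta .$$
As $\eta\downarrow0$, the number $\gamma_\eta(w_0)$ increases to the probability of entering the complement of $\mathcal F$ before hitting $\mathcal I$. This probability equals $\gamma$. Indeed, $\nabla\Psi\ne0$ off $\mathcal I$, so Brownian motion started at a point of $\{\Psi=1\}\setminus\mathcal I$ enters $\{\Psi<1\}$ immediately.

For small $\eta$ the function $\gamma_\eta$ is continuous at $w_0$. Choosing first $\eta$ and then $r_0$ small, we obtain $|\Delta|\le n^{-\gamma+\delta/2}$ on $|w-w_0|\le2r_0$ for large $n$. By (3.3), $\theta_n(\mu)$ is a locally Lipschitz function of $G_\mu$ in the supremum norm on this disc. This proves (i).

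*Proof of (iii).* Condition (3.2) means that $w_0\notin D$, and then $\gamma=1$. Otherwise let $D_0$ be the component of $D$ that contains $w_0$. It is symmetric about the real axis and retracts vertically onto an open interval, so it is simply connected. Since $\Psi$ increases on $(-\infty,a]$, we have $a\in D_0$. Thus $\mathcal I\cap D_0$ is a nondegenerate interval. Brownian motion hits it before leaving $D_0$ with positive probability. It also leaves the bounded set $D_0$ without touching $\mathcal I$ with positive probability. Hence $0<\gamma<1$.

*Proof of (ii).* By Remark 1 and Le Cam's two point inequality, it suffices to find two sequences of spectra in $\mathcal I$ with limit $H$ and with two further properties. The total variation distance of their Gram laws must tend to zero, and their values of $\theta_n$ must differ by more than $2n^{-\gamma-\delta}$. We move only $o(p)$ eigenvalues and fix the others at quantiles of $H$.

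Suppose first that $\gamma=1$. By (3.4), $p$ times the derivative of $\theta_n$ with respect to an eigenvalue at $x$ converges to a rational function of $x$ with a pole at $w_0$. Choose $x_0\in(a,b)$ at which this function does not vanish. Move $\lfloor p/\log n\rfloor$ eigenvalues from $x_0$ to $x_0+1/n$. The Kullback–Leibler divergence is $O(1/\log n)$, while $\theta_n$ changes by at least $1/(Cn\log n)$.

Now let $\gamma<1$. Use level curves of the Riemann map to exhaust $D_0$ by symmetric Jordan domains $\Omega\ni w_0$ with analytic boundary and $\overline\Omega\subset D_0$. At the same time, exhaust $\mathcal I\cap D_0$ by compact intervals $\mathcal I'\subset\Omega$. The boundary of $D_0$ has only two real points, and Brownian motion almost surely misses them. Hence the probability $\gamma'$ of leaving $\Omega$ before hitting $\mathcal I'$, starting from $w_0$, decreases to $\gamma$. Fix $\Omega$ and $\mathcal I'$ with $\gamma'<\gamma+\delta$.

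Let $\zeta$ map $\Omega\setminus\mathcal I'$ conformally onto an annulus $1<|\zeta|<\rho$, with $\mathcal I'$ corresponding to the inner circle and $\zeta(w_0)>0$. Then $\zeta(\bar w)=\overline{\zeta(w)}$, the map extends analytically across $\partial\Omega$, and $\zeta(w_0)=\rho^{\gamma'}$.

Put $\ell=\lceil\log n/\log\rho\rceil$ and $k=\lceil\log^2n\rceil$. Let $T_k$ be the Chebyshev polynomial of $\mathcal I'$, normalized by $\sup_{\mathcal I'}|T_k|=1$. Define a real polynomial of degree less than $k$ by
$$q(w)=\frac1{2\pi i}\oint\frac{T_k(w)-T_k(v)}{w-v}\,\zeta(v)^{-\ell}\,dv,$$
where the contour surrounds $\mathcal I'$ inside $\Omega$. Shrinking the contour to $\mathcal I'$ and using Markov's inequality for $T_k'$, we get $|q|\le k^2$ on $\mathcal I'$.

For $w\in\partial\Omega$ or $w$ near $w_0$, split the integral into two terms. The term with $T_k(v)$ is $O(1)$. By Cauchy's formula in the ring domain, the other term is $T_k(w)\big(\zeta(w)^{-\ell}+O(\rho^{-\ell})\big)$. Since $|T_k(w)|\ge e^{k/C}$ at these points,
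$$q(w)/T_k(w)=\zeta(w)^{-\ell}+O(1/n).\tag{3.7}$$

For $0\le s\le1$, consider $\chi_s=T_k+sq/(2k^2)$. It alternates in sign at the $k+1$ extremal points of $T_k$, so it has $k$ simple roots in $\mathcal I'$. They depend smoothly on $s$. They are also monotone in $s$, because $\chi_s(x)$ is affine in $s$ for each $x$. Take each root as an eigenvalue of multiplicity $r=\lfloor p/k^2\rfloor$. This defines a path $\sigma(s)$ whose empirical distributions $\mu_s$ tend to $H$ uniformly in $s$. With $R_s=q/(2k^2\chi_s)$ we have
$$\sum_i\frac{\dot\sigma_i}{w-\sigma_i}=-rR_s(w),\qquad\partial_sG_{\mu_s}(w)=\frac rpR_s'(w).$$

As $\varepsilon\downarrow0$, the open sets
$$\Big\{w:\ c\int\frac{x^2\,dH(x)}{|x-w|^2+\varepsilon^2}>1+2\varepsilon\Big\}$$
increase to $D$. One of them contains $\overline\Omega$, so (2.4) holds for large $n$. By (3.7), $|rR_s|\le C/k^4$ on $\partial\Omega$. Monotonicity gives $\int_0^1\sum_i|\dot\sigma_i|\,ds\le p(b-a)$. Theorem 2.2 therefore shows that $d_{TV}(Q_{\sigma(0)},Q_{\sigma(1)})\to0$.

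Near $w_0$, (3.7) gives $R_s=(1+o(1))\zeta^{-\ell}/(2k^2)$. Cauchy's estimates for the factor $1+o(1)$ yield, for each fixed $j$ and uniformly in $s$,
$$R_s^{(j)}=\frac{1+o(1)}{2k^2}\Big(-\frac{\ell\zeta'}\zeta\Big)^j\zeta^{-\ell}.$$
In (3.4), the function $g(1/z)$ has a single pole, of order $d=\deg g$, at a real point $w_{n,s}\to w_0$. Its Laurent coefficients converge, and the leading one has a nonzero limit. As $\ell\to\infty$, the highest derivative of $R_s$ dominates the residue. Thus, for a constant $C_0\ne0$,
$$\frac d{ds}\theta_n(\mu_s)=(C_0+o(1))\,\frac{r\ell^d}{pk^2}\,\zeta(w_{n,s})^{-\ell}.$$
The right side has constant sign and absolute value $n^{-\gamma'+o(1)}$. Integration over $s$ completes the proof. $\Box$

### 3.2 The variance outside the range of $\mathbf S_m^+$

We now drop (A2) and consider normal data. Let $\mathcal C$ be the class of positive semidefinite matrices, of any dimension, with $\operatorname{tr}\boldsymbol\Sigma\le1$. The LSS of $\mathbf S_m^+$ are unbounded over this class, so we study
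$$M_m(\boldsymbol\Sigma)=E\operatorname{tr}(\boldsymbol\Sigma\boldsymbol\Pi_m),\qquad\boldsymbol\Pi_m=\mathbf I-\mathbf S_m\mathbf S_m^+ .$$
This is the expected squared distance of a new observation from the span of $m$ earlier ones. It is the analogue of the missing mass in the species problem.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for normal data, $n\ge C$ and finite $m\ge2n$,*
$$\frac1C\min\Big\{1,\frac m{n\log^2n}\Big\}\le\inf_{\hat M}\sup_{\boldsymbol\Sigma\in\mathcal C}E|\hat M-M_m(\boldsymbol\Sigma)|\le C\min\Big\{1,\frac m{n\log^2n}\Big\}.$$

To relate $M_m$ to the previous subsection, define for $x,s>0$
$$\psi(x)=\operatorname{tr}\boldsymbol\Sigma(\boldsymbol\Sigma+x\mathbf I)^{-1},\qquad\kappa_s=\inf\{x>0:\psi(x)\le s\},\qquad u(s)=s\kappa_s .$$
If the rank of $\boldsymbol\Sigma$ exceeds $m$, the centering term of $\operatorname{tr}\mathbf S_m^+$ is $m^2/u(m)$. The next lemma, proved in Section 4.3, implies that Theorem 3.2 also holds for $u(m)$. Approximations of $M_m$ by $u(m)$ appear, under a stable rank condition, in Dereziński et al. (2020). Part (b) is a standard type of bound for random projections [see Halko, Martinsson and Tropp (2011)].

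**Lemma 3.1.** *For normal data, $\boldsymbol\Sigma\in\mathcal C$ and $m\ge C$, the following hold.*

*(a) We have $0\le u\le1$ and $|u(s)-u(s')|\le|\log(s/s')|$.*

*(b) We have $\Pr(\|\boldsymbol\Pi_m\boldsymbol\Sigma\boldsymbol\Pi_m\|>404/m)\le2e^{-m/32}$.*

*(c) We have $\operatorname{Var}\operatorname{tr}(\boldsymbol\Sigma\boldsymbol\Pi_m)\le C/m$ and $|M_m(\boldsymbol\Sigma)-u(m)|\le C/\sqrt m$.*

**Proof of Theorem 3.2.** *Upper bound.* Put $n_1=\lfloor n/2\rfloor$, $m'=m-n_1$ and $\tau=404/n_1$. Given the first $n_1$ observations, the vectors $\boldsymbol\Pi_{n_1}\mathbf y_i$ with $i>n_1$ are independent and normal, with covariance matrix $\boldsymbol\Sigma^*=\boldsymbol\Pi_{n_1}\boldsymbol\Sigma\boldsymbol\Pi_{n_1}$. Moreover,
$$E\big[\operatorname{tr}(\boldsymbol\Sigma\boldsymbol\Pi_m)\mid\mathbf Y_{n_1}\big]=M_{m'}(\boldsymbol\Sigma^*).$$
By Lemma 3.1, up to an expected error $C/\sqrt n$, it suffices to estimate $u(m')$ for $\boldsymbol\Sigma^*$ under the condition $\|\boldsymbol\Sigma^*\|\le\tau$. In this part of the proof $\psi$, $\kappa_s$ and $u$ refer to $\boldsymbol\Sigma^*$, and $U$ is computed from the $n-n_1$ projected observations.

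Let $k=\lfloor\log n/C_1\rfloor$ with a large constant $C_1$. Consider the Fejér polynomial
$$f(x)=\prod_{l=1}^{k-1}\Big(1-\frac x{x_l}\Big),\qquad x_l=\tau\sin^2\frac{\pi l}k,\qquad f(\tau\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2 .$$
Put $h=3\tau/(k^2-1)$, so that $\sum_l1/x_l=1/h$. For $v>0$ and $0\le x\le\tau$ we have
$$f(-v)\ge1+v/h,\qquad0\le f(x)\le(1+x/h)^{-1}.$$
The first inequality follows from the product formula, and so does the second when $x\le x_1$. For $x\ge x_1\ge4\tau/k^2$, use $f(x)\le\tau/(k^2x)$. Consequently the polynomial
$$P_v(x)=\frac x{x+v}\Big(1-\frac{f(x)}{f(-v)}\Big)$$
lies between $x/(x+v+h)$ and $x/(x+v)$ on $[0,\tau]$. Hence
$$\psi(v+h)\le\operatorname{tr}P_v(\boldsymbol\Sigma^*)\le\psi(v).\tag{3.8}$$

We have $|f(w)|\le f(-|w|)\le C^k$ for $|w|\le5\tau$. One of the circles $|w|=3\tau$ and $|w|=5\tau$ has distance at least $\tau$ from $-v$. The maximum principle and Cauchy's estimate thus give $|P_v'|\le C^k/\tau$ on $\Gamma=\{|w|=2\tau\}$, uniformly in $v$. On $\Gamma$ we also have $\|\mathbf B\|\le1$ and $\|\mathbf B\|_F^2\le1/\tau$. Theorem 2.1 applies and shows that, for large $C_1$,
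$$\eta=\sup_{v>0}|U(P_v)-\operatorname{tr}P_v(\boldsymbol\Sigma^*)|\quad\text{satisfies}\quad E\eta\le\sqrt n .$$

Define $\hat\kappa=\inf\{v>0:U(P_v)\le m'\}$ and $\hat M=\min\{1,m'\hat\kappa\}$. If $\eta\le m'/2$, then (3.8) gives
$$\kappa_{m'+\eta}-h\le\hat\kappa\le\kappa_{m'-\eta}.$$
By Lemma 3.1(a), $|\hat M-u(m')|\le m'h+C\eta/m'$. This inequality is trivial if $\eta>m'/2$. Since $h\le C/(n\log^2n)$, the upper bound follows.

*Lower bound.* We adapt the moment matching priors that Wu and Yang (2019) used for support size estimation. Now put
$$N=\lceil3n/2\rceil,\qquad\tau=\frac1{4n},\qquad k=\big\lceil\max\{40\log n,\,2\sqrt{m/n}\}\big\rceil,\qquad h=\frac\tau{16k^2+1}.$$
Then $mh\le1/256$, and $mh$ has the order of the asserted rate.

No polynomial $P$ of degree at most $k$ is within $1/6$ of $h/x$ on $[h,\tau]$. Otherwise $P(h)-P(2h)\ge1/6$, whereas Markov's inequality bounds this difference by $7/48$. By the Hahn–Banach theorem there are probability measures $\nu_0,\nu_1$ on $[h,\tau]$, with equal moments up to order $k$, such that the numbers $\alpha_j=\int(h/x)\,d\nu_j$ satisfy $\alpha_1-\alpha_0\ge1/3$. Put
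$$\pi_j(dx)=\frac hx\,\nu_j(dx)+(1-\alpha_j)\delta_0(dx),\qquad j=0,1 .$$
These probability measures have mean $h$ and equal moments up to order $k$.

Let $r=\lfloor(m-N)/(\alpha_0+1/9)\rfloor$. For large $n$ we have $m-N\ge m/5$ and $m/5\le r\le9m$. Under the $j$th prior, $\boldsymbol\Sigma$ has $N$ eigenvalues equal to $\tau$, a further $r$ eigenvalues drawn independently from $\pi_j$, and Haar distributed eigenvectors. Section 4.4 shows that the laws $Q_0,Q_1$ of the Gram matrix satisfy
$$d_{TV}(Q_0,Q_1)^2\le8r^2(1+k/n)^{-n/8}\le Cn^2k^4(1+k/n)^{-n/8}.\tag{3.9}$$
For large $n$ the right side decreases in $k\ge40\log n$, and it tends to zero at $k=40\log n$.

Since $N\tau\le1/2$ and $rh\le9/256$, each prior gives $\mathcal C$ probability at least $0.92$. By Chebyshev's inequality, each of the following statements holds with probability tending to one.

- Under the prior $j=0$, the rank of $\boldsymbol\Sigma$ is at most $m$. Then $M_m=0$.
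- Under the prior $j=1$, at least $N+\frac87(m-N)\ge\frac{36}{35}m$ eigenvalues are at least $h$. Then $\kappa_m\ge h/35$. For $\boldsymbol\Sigma\in\mathcal C$, Lemma 3.1(c) gives $M_m\ge mh/40$.

By (3.9) and Remark 1, the two error probabilities of the test $\{\hat M>mh/80\}$ add up to at least $1-o(1)$. Hence for some $\boldsymbol\Sigma\in\mathcal C$ we have $|\hat M-M_m|\ge mh/80$ with probability at least $1/3$. $\Box$

**Remark 2.** Theorem 3.1 determines the rate only up to a factor $n^{o(1)}$, and it excludes $\lambda=1$. Its estimator is not designed for fast computation. No lower bound is claimed for a specified non-normal law of $X$.

## 4 Appendix

### 4.1 Proof of Lemma 2.1

By exchangeability, the left side equals
$$j!\sum_{\pi}E\big[\operatorname{tr}(\mathbf B\mathbf Z_1\cdots\mathbf B\mathbf Z_j)\operatorname{tr}(\bar{\mathbf B}\mathbf Z_{\pi(1)}\cdots\bar{\mathbf B}\mathbf Z_{\pi(j)})\big].$$
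With $\beta'=(EX^4-3)/2$, the entries of $\mathbf Z_i$ satisfy
$$E[Z_{rs}Z_{r's'}]=(\delta_{rr'}\delta_{ss'}+\delta_{rs'}\delta_{sr'})(1+\beta'\delta_{rs}).\tag{4.1}$$

Each $\mathbf Z_i$ has two index slots. The factors $\mathbf B$ in the first trace define a perfect matching of these $2j$ slots. Choose $\pi$ and, for each $i$, one of the two terms in the first bracket of (4.1). This identifies the slots of the two traces, so the factors $\bar{\mathbf B}$ define a second matching $\mathfrak m$.

Each $\mathfrak m$ arises from at most $2j$ choices, since $\mathfrak m$ and the starting slot of the second trace determine the choice. The union of the two matchings consists of $L=L(\mathfrak m)$ loops. Summing over all perfect matchings gives the classical identity
$$\sum_{\mathfrak m}x^{L(\mathfrak m)}=x(x+2)\cdots(x+2j-2).\tag{4.2}$$

Form a multigraph whose vertices are the loops and whose $i$th edge joins the loops through the two slots of $\mathbf Z_i$. It is connected, because the first trace is a single cycle. Fix a spanning tree $\mathcal T$. Expanding the second brackets in (4.1) selects a set $S$ of edges whose two indices are forced to be equal.

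For each edge in $S\setminus\mathcal T$, write $\delta_{rs}=E\epsilon_r\epsilon_s$ with independent random signs, and condition on the signs. This only inserts diagonal matrices of norm one into the loops. The edges in $S\cap\mathcal T$ form a forest. Remove its leaves one at a time, using
$$\sum_r(\mathbf A_1)_{rr}(\mathbf A_2)_{rr}=\operatorname{tr}(\mathbf A_1\operatorname{diag}\mathbf A_2),\qquad\|\operatorname{diag}\mathbf A_2\|\le\|\mathbf A_2\| .$$

There remain $L-|S\cap\mathcal T|$ traces. Each contains a factor $\mathbf B$ and a factor $\bar{\mathbf B}$, which we bound in the Frobenius norm. We bound all other factors in the spectral norm. With $v=\|\mathbf B\|_F^2/\|\mathbf B\|^2$, the term is at most
$$\beta^{|S|}\|\mathbf B\|^{2j}v^{L-|S\cap\mathcal T|}$$
in absolute value. The sum over $S$ is at most
$$\|\mathbf B\|^{2j}(v+\beta)^L(1+\beta)^{j-L+1}.$$
Applying (4.2) with $x=(v+\beta)/(1+\beta)$ completes the proof. $\Box$

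### 4.2 Derivation of (3.3) and (3.4)

For $\mu=H$ and ratio $\lambda$ we have $z(w_0)=0$. Moreover, $z'(w_0)=1-\lambda>0$ if $\lambda<1$, and
$$z'(w_0)=\lambda\kappa\int\frac{x}{(x+\kappa)^2}\,dH(x)>0$$
if $\lambda>1$. The assertion about the zero follows from Rouché's theorem and symmetry.

We use the following result of Silverstein and Choi (1995). If $w\ne0$ is real, lies outside the support of $\mu$, and satisfies $z'(w)>0$, then $z(w)$ lies outside the support of $(1-\lambda_n)\delta_0+\lambda_nF_{\lambda_n,\mu}$. The transform $G$ of this measure at $z(w)$ equals $1/w$. Consequently, in a punctured neighborhood of the zero,
$$G_{F_{\lambda_n,\mu}}(z(w))=\frac{wG_\mu(w)}{z(w)} .$$
For $\lambda_n=0$ this identity is trivial. The residue of $g(1/z)/(z-x)$ at $z=0$ equals $-g(1/x)$ for $x>0$ and vanishes for $x=0$. Integrating over $x$ and substituting $z=z(w)$ gives (3.3).

For $\lambda_n=0$, formula (3.4) is immediate. For $\lambda_n>0$ we have
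$$\frac{wG_\mu}z=\frac1{\lambda_nw}-\frac{1-\lambda_n}{\lambda_nz}.$$
The second term contributes nothing to (3.3), because $g(0)=0$. In the first term use
$$\partial_s\big(g(1/z)z'\big)=\partial_w\big(g(1/z)\partial_sz\big),\qquad\partial_sz=\lambda_nw^2\partial_sG_{\mu_s},$$
and integrate by parts.

### 4.3 Proof of Lemma 3.1

We may take $\boldsymbol\Sigma$ diagonal, with decreasing entries $\sigma_i$.

(a) The function $u$ is continuous and vanishes for $s\ge\operatorname{rank}\boldsymbol\Sigma$. For smaller $s$ it solves $\sum_i\sigma_i/(s\sigma_i+u)=1$. Hence $u\le\operatorname{tr}\boldsymbol\Sigma\le1$ and
$$-u'(s)=\frac{\sum_i\sigma_i^2(s\sigma_i+u)^{-2}}{\sum_i\sigma_i(s\sigma_i+u)^{-2}} .$$
The numerator is at most $1/s$. By the Cauchy–Schwarz inequality, the denominator is at least $1/\operatorname{tr}\boldsymbol\Sigma\ge1$.

(b) Split the coordinates into the first $\min\{p,\lfloor m/4\rfloor\}$ and the rest. Write the corresponding blocks of $\mathbf Y_m$ as $\boldsymbol\Sigma_1^{1/2}\mathbf X_1$ and $\boldsymbol\Sigma_2^{1/2}\mathbf X_2$. Then $\|\boldsymbol\Sigma_2\|\le4/m$.

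By the Gordon and Chevet inequalities and Gaussian concentration [Davidson and Szarek (2001)], the following hold with probability at least $1-2e^{-m/32}$. The smallest singular value of $\mathbf X_1$ is at least $\sqrt m/4$, and
$$\|\boldsymbol\Sigma_2^{1/2}\mathbf X_2\|\le(\operatorname{tr}\boldsymbol\Sigma_2)^{1/2}+2(m\|\boldsymbol\Sigma_2\|)^{1/2}\le5 .$$
A unit vector $\mathbf v$ in the range of $\boldsymbol\Pi_m$ satisfies $\mathbf X_1'\boldsymbol\Sigma_1^{1/2}\mathbf v_1=-\mathbf X_2'\boldsymbol\Sigma_2^{1/2}\mathbf v_2$. Therefore $\mathbf v'\boldsymbol\Sigma\mathbf v\le400/m+4/m$.

(c) Since $\boldsymbol\Pi_{m-1}-\boldsymbol\Pi_m$ is a projection of rank at most one,
$$0\le\operatorname{tr}\boldsymbol\Sigma(\boldsymbol\Pi_{m-1}-\boldsymbol\Pi_m)\le\|\boldsymbol\Pi_{m-1}\boldsymbol\Sigma\boldsymbol\Pi_{m-1}\| .$$
Part (b) and the Efron–Stein inequality give the variance bound. Part (b) also gives $0\le M_{m-1}-M_m\le C/m$.

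If $\operatorname{rank}\boldsymbol\Sigma\le m$, then $M_m=u(m)=0$. Otherwise write $\mathbf K=\mathbf Y_m'\mathbf Y_m=\sum_i\sigma_i\mathbf g_i\mathbf g_i'$, and let $\mathbf K_i$ be this sum without its $i$th term. By the Sherman–Morrison formula,
$$(\boldsymbol\Pi_m)_{ii}=\frac{\xi_i}{\sigma_i+\xi_i},\qquad\xi_i=\frac1{\mathbf g_i'\mathbf K_i^{-1}\mathbf g_i}.$$
We have $1/(\mathbf K_i^{-1})_{mm}\le1/(\mathbf K^{-1})_{mm}=\mathbf y_m'\boldsymbol\Pi_{m-1}\mathbf y_m$. By rotation invariance of $\mathbf K_i$,
$$E\xi_i=\frac1{m-2}\,E\frac1{(\mathbf K_i^{-1})_{mm}}\le\frac{M_{m-1}}{m-2}=:\bar\xi .$$
Put $s=\psi(\bar\xi)$. Jensen's inequality gives
$$m=\sum_iE\frac{\sigma_i}{\sigma_i+\xi_i}\ge s,\qquad M_m=\sum_iE\frac{\sigma_i\xi_i}{\sigma_i+\xi_i}\le s\bar\xi=u(s).$$
The first relation yields $u(m)\le m\bar\xi\le M_m+C/m$. For the converse bound we may assume $M_m\ge m^{-1/2}$. The second relation then gives
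$$s\ge(m-2)M_m/M_{m-1}\ge m(1-C/\sqrt m).$$
By (a), $M_m\le u(s)\le u(m)+C/\sqrt m$. $\Box$

### 4.4 Derivation of (3.9)

Under either prior the Gram matrix is $\mathbf W+\sum_{i\le r}\sigma_i\mathbf g_i\mathbf g_i'$. Here $\mathbf W$ is Wishart with $N$ degrees of freedom and scale $\tau\mathbf I_n$, and all summands are independent. Replacing the summands one at a time, we get $d_{TV}(Q_0,Q_1)\le r\Delta$. In this bound $\Delta$ is the total variation distance between the laws of $\mathbf W+\sigma\mathbf g\mathbf g'$ for $\sigma\sim\pi_0$ and for $\sigma\sim\pi_1$.

We may assume $\sigma>0$. Indeed, replacing $\sigma$ by $\varepsilon\tau+(1-\varepsilon)\sigma$ preserves the equality of moments, and total variation is lower semicontinuous as $\varepsilon\to0$.

The matrix $\mathbf W+\sigma\mathbf g\mathbf g'$ has the law of the Gram matrix of $n$ normal vectors in $\mathbb R^{N+1}$ with covariance matrix $\tau(\mathbf I-t\mathbf v\mathbf v')$. Here $t=1-\sigma/\tau$, and $\mathbf v$ is uniform on the unit sphere. Let $L_{t,\mathbf v}$ be the likelihood ratio of this sample with respect to $t=0$. The usual second moment calculation for spiked models [see Perry et al. (2018)] gives
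$$E\,L_{t,\mathbf v}L_{\tilde t,\tilde{\mathbf v}}=\big(1-t\tilde t\,(\mathbf v'\tilde{\mathbf v})^2\big)^{-n/2}.$$
After averaging over $\mathbf v$ and $\tilde{\mathbf v}$, the coefficient of $(t\tilde t)^j$ is
$$\prod_{l<j}\frac{n+2l}{N+1+2l}\cdot\frac{2l+1}{2l+2}\le\prod_{l<j}\Big(1-\frac n{4(n+l)}\Big)\le(1+j/n)^{-n/4}.$$
The $j$th moments of $t$ under the two priors agree for $j\le k$ and differ by at most one otherwise. Bounding the $L^1$ distance by the $L^2$ distance, we obtain for $n\ge8$
$$\Delta^2\le\sum_{j>k}(1+j/n)^{-n/4}\le8(1+k/n)^{-n/8}.$$
Together with $r\le9m\le9nk^2/4$, this proves (3.9).

## References

Ameli, S., van der Heide, C., Hodgkinson, L. and Mahoney, M. W. (2025). Spectral estimation with free decompression. arXiv:2506.11994.

Arizmendi, O., Tarrago, P. and Vargas, C. (2020). Subordination methods for free deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2565–2594.

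Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32, 553–605.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8, 1–14.

Bodnar, T., Dette, H. and Parolya, N. (2016). Spectral analysis of the Moore–Penrose inverse of a large dimensional sample covariance matrix. *J. Multivariate Anal.* 148, 160–172.

Bodnar, T., Gupta, A. K. and Parolya, N. (2016). Direct shrinkage estimation of large dimensional precision matrix. *J. Multivariate Anal.* 146, 223–236.

Bodnar, T. and Parolya, N. (2024). Reviving pseudo-inverses: Asymptotic properties of large dimensional Moore–Penrose and ridge-type inverses with applications. arXiv:2403.15792.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52, 2879–2912.

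Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 317–366. North-Holland.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. *Adv. Neural Inf. Process. Syst.* 33.

El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* 36, 2757–2790.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 45–63.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53, 217–288.

*How much is left to learn? Predicting model accuracy beyond the learning curve.* Preprint, arXiv:2612.50236.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45, 2218–2247.

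Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* 31.

Ledoit, O. and Wolf, M. (2015). Spectrum estimation: A unified framework for covariance matrix estimation and PCA in large dimensions. *J. Multivariate Anal.* 139, 360–384.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54, 5113–5129.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 1204–1231.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* 113, 13283–13288.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

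Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 295–309.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.
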